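# A short proof of a corrected robust stability theorem for data-driven sliding mode control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lan, Zhao and Sun states that a data-dependent semidefinite program (SDP) robustly stabilizes the nominal loop of a sliding mode controller. As printed, the theorem is false, even for a scalar plant with noise-free data. We correct three matrices in the SDP and prove the theorem for the same plants and bounded disturbances, by evaluating the matrix inequality at one vector. As in the original proof, stability is relative to a lumped input that includes the uncancelled nonlinearity. Examples show that none of the three corrections can be omitted and that global stability of the nonlinear loop does not follow.

## 1 Introduction

A direct data-driven design replaces the plant model by recorded trajectories. Noisy records determine the closed loop only up to an unknown matrix, so a stability certificate must cover every admissible value of that matrix.

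De Persis and Tesi (2020) expressed linear closed loops through data, and De Persis, Rotulo and Tesi (2023) extended this representation to approximate nonlinearity cancellation. The unknown matrix is commonly eliminated by a matrix Young inequality, by Petersen's lemma (Bisoffi, De Persis and Tesi, 2022), or by the matrix S-lemma (van Waarde, Camlibel and Mesbahi, 2022).

Lan, Zhao and Sun (2024), referred to as LZS, combine nonlinearity cancellation with sliding mode control. Their main result, Theorem 3.2, obtains the nominal gain from an SDP containing a $7\times7$ block linear matrix inequality (LMI). Its proof passes through the bounded real lemma, two Young inequalities, a congruence and two Schur complements. We know of no other proof or correction of it.

This note makes two contributions:

- We derive a dissipation inequality, and from it robust stability of the nominal loop relative to the lumped input, by a single substitution into the LMI. The proof invokes no auxiliary lemma. It covers the corrected SDP under the assumptions of LZS. It also covers the printed SDP whenever the data identity used by LZS holds.
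- We show by explicit examples that the printed statement is false and that each correction is needed. We also give a short proof of their reachability theorem, whose band must be enlarged for some parameters.

The ideas behind the substitution are standard. Multiplying an LMI by a factor containing the uncertainty is the easy direction of the S-lemma (van Waarde et al., 2022), and completing a square is the usual proof of the Schur complement test. The closed-loop representation is that of De Persis et al. (2023). What we add is one vector that performs all the eliminations together.

Section 2 fixes the setting, Section 3 contains the proofs, Section 4 gives the counterexamples, and Section 5 concludes. The main proof, in Section 3.2, is independent of Section 3.1.

## 2 Problem description

The plant is

$$x(k+1)=AZ(x(k))+Bu(k)+Dw(k),\qquad Z(x)=[x;\,Q(x)]\in\mathbb R^{n_z}, \tag{1}$$

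with state $x\in\mathbb R^{n_x}$, input $u\in\mathbb R^{n_u}$ and disturbance $w\in\mathbb R^{n_w}$. The matrix $A$ is unknown. The matrices $B,D$ and the function $Q$ are known, and $Q$ is arbitrary. Semicolons denote vertical stacking, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 2.1.** Every component of $w(k)$ has absolute value at most a known $\delta>0$.

## 3 Data-driven sliding mode control

Let $s=Nx\in\mathbb R^m$, where $NB$ has full row rank. Fix $\sigma>0$ and $q,\rho_1,\dots,\rho_m\in(0,1)$. The controller of LZS can be written as $u=u_{\rm n}+u_{\rm r}$ with

$$u_{\rm n}=KZ(x),\qquad u_{\rm r}=(NB)^\dagger\big[-\tilde Ax+\psi(s)\big], \tag{2}$$

where

$$\psi_i(s)=a_i(s_i)s_i,\qquad a_i(t)=(1-q)\operatorname{sech}(\sigma t)-\rho_i .$$

LZS print $\tilde AZ(x)$ in (2). Their $\tilde A$ has $n_x$ columns, so we read this as $\tilde Ax$.

### 3.1 Reachability and convergence of the sliding surface

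**Theorem 3.1.** *Suppose that along a trajectory of (1)–(2),*

$$N(A+BK)Z(x(k))=\tilde Ax(k)+NDd(k), \tag{3}$$

*and that $f=ND(d+w)$ satisfies $|f_i(k)|\le\bar f_i$ for constants $\bar f_i>0$. Then $s(k)$ enters the set*

$$\Omega=\{s:\ |s_i|\le\lambda_i\bar f_i\ \text{ for all } i\},\qquad \lambda_i=\max\Big(\frac1{1-\rho_i},\frac1{q+\rho_i}\Big),$$

*in finite time and remains there.*

**Proof.** Equations (1)–(3) give $s_i(k+1)=a_i(s_i(k))s_i(k)+f_i(k)$. Drop the index $i$ and put $R=\lambda\bar f$ and $c=1-1/\lambda=\max(\rho,1-q-\rho)$. Then

$$|s(k+1)|\le |a(s(k))|\,|s(k)|+(1-c)R. \tag{4}$$

For $t\ne0$ we have $-\rho<a(t)<1-q-\rho$, so $|a(t)|<c$. Hence $|s(k+1)|-R\le c\,(|s(k)|-R)$, and $[-R,R]$ is invariant. If this interval were never reached, then $|s(k)|\to R$. Since $a$ is even and continuous, (4) would give $R\le|a(R)|R+(1-c)R<R$, a contradiction. ∎

LZS state this result with $2-q-\rho_i$ in place of $1-\rho_i$. The two values of $\lambda_i$ coincide when $q+2\rho_i\le1$. Otherwise theirs is too small in general (Example 5).

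### 3.2 Data-driven nominal controller design

LZS replace $u_{\rm r}$ by $-(NB)^\dagger NDw$ and state their main theorem for the resulting nominal loop

$$x(k+1)=(A+BK)Z(x(k))+\Phi Dw(k),\qquad \Phi=I-B(NB)^\dagger N. \tag{5}$$

Their proof takes *robustly stable* to mean the following. For every admissible noise record, (5) is a stable linear system driven, with finite $\ell_2$ gain, by a lumped input that collects $w$ and the uncancelled part of $Q(x)$. We use the same meaning.

Record an experiment on (1). Let $U_0,X_0,X_1,Z_0,W_0$ have columns $u(t)$, $x(t)$, $x(t+1)$, $Z(x(t))$, $w(t)$, respectively, for $t=0,\dots,T-1$. Then

$$X_1=AZ_0+BU_0+DW_0. \tag{6}$$

To treat the printed and corrected designs together, we write the SDP for arbitrary matrices $H\in\mathbb R^{n_x\times T}$, $E\in\mathbb R^{n_x\times n_w}$ and $\Delta\in\mathbb R^{n_w\times n_w}$. Fix $\epsilon_1,\epsilon_2>0$ and let $\theta=\epsilon_1/(1+\epsilon_1)$. The SDP minimizes $\gamma>0$ over $P\succ0$, $Y$ and $G_2$, subject to

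$$Z_0[Y,\ G_2]=\operatorname{diag}(P,I),\qquad HG_2=0, \tag{7a}$$

$$
L:=\begin{bmatrix}
P&0&P&(HY)^\top&0&Y^\top&0\\
\star&\gamma I&0&0&(\Phi D)^\top&0&0\\
\star&\star&\gamma I&0&0&0&0\\
\star&\star&\star&\theta P&0&0&E\Delta\\
\star&\star&\star&\star&\epsilon_1^{-1}P&0&0\\
\star&\star&\star&\star&\star&\epsilon_2I&0\\
\star&\star&\star&\star&\star&\star&\epsilon_2^{-1}I
\end{bmatrix}\succ0, \tag{7b}
$$

where $L$ is symmetric. The gain is $K=U_0G$, with $G=[G_1,\ G_2]$ and $G_1=YP^{-1}$. The two designs are

$$\text{printed:}\qquad H=X_1+BU_0,\quad E=\Phi D,\quad \Delta=\delta\sqrt T\,I, \tag{8}$$

$$\text{corrected:}\qquad H=X_1,\quad E=D,\quad \Delta=\delta\sqrt{n_wT}\,I. \tag{9}$$

Write $V(x)=x^\top P^{-1}x$ and $\|x\|_P=V(x)^{1/2}$.

**Theorem 3.2.** *Take any feasible point of (7), suppose $W_0W_0^\top\preceq\Delta\Delta^\top$, and put $\bar A=(H-EW_0)G_1$.*

*(i) For all $(x,v)\neq0$,*

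$$V(\bar Ax+\Phi Dv)-V(x)<\frac{\gamma}{\theta}\|v\|^2-\frac1\gamma\|x\|^2. \tag{10}$$

*(ii) If also $H=AZ_0+BU_0+EW_0$, then (5) is robustly stable. More precisely, it reads*

$$x(k+1)=\bar Ax(k)+\eta(k),\qquad \eta=\Phi Dw-EW_0G_2Q(x), \tag{11}$$

*and, with $\kappa=(1-\lambda_{\min}(P)/\gamma)^{1/2}\in(0,1)$,*

$$\|x(k)\|_P\le\kappa^k\|x(0)\|_P+\sum_{j=0}^{k-1}\kappa^{k-1-j}\|\eta(j)\|_P. \tag{12}$$

*Under Assumption 2.1, both the noise bound and the identity in (ii) hold for the corrected design (9).*

**Proof.** (i) Let $y=\bar Ax+\Phi Dv$, $r=P^{-1}y$ and $e=E^\top r$. Evaluate the quadratic form of $L$ at the nonzero vector

$$\zeta=\big[\,P^{-1}x;\ \ v/\sqrt\theta;\ \ -x/\gamma;\ \ -r;\ \ -\sqrt\theta\,r;\ \ W_0^\top e;\ \ \epsilon_2\Delta^\top e\,\big].$$

The nonzero blocks contribute as follows, each off-diagonal block being counted with its transpose.

| Blocks | Contribution to $\zeta^\top L\zeta$ |
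|---|---|
| (1,1), (1,3), (3,3) | $V(x)-\gamma^{-1}\Vert x\Vert^2$ |
| (2,2) | $\gamma\theta^{-1}\Vert v\Vert^2$ |
| (4,4), (5,5) | $(\theta+\theta/\epsilon_1)V(y)=V(y)$ |
| (1,4), (1,6), (2,5) | $-2r^\top(HG_1x-EW_0G_1x+\Phi Dv)=-2V(y)$ |
| (6,6), (4,7), (7,7) | $\epsilon_2\,e^\top(W_0W_0^\top-\Delta\Delta^\top)e\le0$ |

The sum is positive, which gives (10).

(ii) By (7a), $Z_0G=I$ and $HG_2=0$. Hence

$$A+BK=(AZ_0+BU_0)G=(H-EW_0)G=[\bar A,\ -EW_0G_2], \tag{13}$$

which is (11). Since $\|x\|^2\ge\lambda_{\min}(P)V(x)$, taking $v=0$ in (10) gives $0\le V(\bar Ax)<\kappa^2V(x)$ for $x\ne0$. Thus $\|x(k+1)\|_P\le\kappa\|x(k)\|_P+\|\eta(k)\|_P$, and iteration gives (12).

For the design (9), the identity in (ii) is (6), and $W_0W_0^\top\preceq\operatorname{tr}(W_0W_0^\top)I\preceq n_wT\delta^2I$. ∎

The rate $\kappa$ does not depend on $W_0$. By (12), the $\ell_2$ and $\ell_\infty$ gains from $\eta$ to $x$ are at most $1/(1-\kappa)$ in the norm $\|\cdot\|_P$. The same design also supplies condition (3).

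**Proposition 3.1.** *At any feasible point of the corrected design, (3) holds with $\tilde A=NX_1G_1$ and $d=-W_0GZ(x)$.*

**Proof.** By (13) and $X_1G_2=0$, we have $(A+BK)Z(x)=X_1G_1x-DW_0GZ(x)$. Multiply by $N$. ∎

**Relation to the printed theorem.** LZS use $X_1=AZ_0+DW_0$ in place of (6), and later replace $DW_0$ by $\Phi DW_0$. Together these steps amount to assuming the identity in (ii) for the design (8). They also use $W_0W_0^\top\preceq T\delta^2I$, which is valid if $n_w=1$ or if $\delta$ bounds the Euclidean norm of $w$.

Whenever these premises hold, Theorem 3.2 proves their conclusion for their unmodified SDP. In that case $\eta=\Phi D\bar w$, where $\bar w=w-W_0G_2Q(x)$ is their lumped input, and (10) holds along trajectories with $v=\bar w$.

Their proof, though not their theorem, asserts (10) with $\gamma$ in place of $\gamma/\theta$. That version is false (Example 4). It becomes true if block (5,5) is changed to $(1-\theta)P$, as one sees by deleting both factors $\sqrt\theta$ from $\zeta$.

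**Bounds in terms of $w$ alone.** In the setting of (ii), suppose $\|EW_0G_2Q(x)\|_P\le\ell\|x\|_P+b$ for all $x$, where $\ell,b\ge0$ and $\kappa+\ell<1$. The same iteration gives

$$\|x(k)\|_P\le(\kappa+\ell)^k\|x(0)\|_P+\frac{b+\sup_j\|\Phi Dw(j)\|_P}{1-\kappa-\ell}.$$

This covers noise-free data ($\ell=b=0$) and bounded $Q$ ($\ell=0$). Without some condition on the remainder, trajectories can diverge (Example 3).

## 4 Counterexamples

Examples 1–3 use a scalar plant with $B=D=N=1$, $Q(x)=x^2$, $T=2$ and $\epsilon_1=\epsilon_2=1$, so that $\Phi=0$. In each, $Z_0$ is invertible. Hence $G=Z_0^{-1}$, $X_0G=[1,\ 0]$, and all feasible points give the same gain.

With $h=HG_1$ and $F=E\Delta$, condition (7b) reduces to

$$\begin{bmatrix}P-P^2(\gamma^{-1}+\|G_1\|^2)&hP\\ hP&P/2-FF^\top\end{bmatrix}\succ0. \tag{14}$$

If $|h|\le1/2$ and $F=0$, this holds for $\gamma=1$ and small $P$. It then also holds for all sufficiently small $F$.

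**Example 1 (the matrix $H$).** Let $A=[4,\ 0]$. The inputs $-2,-4$ produce the noise-free states $1,2,4$. Then $X_1+BU_0=0$, so the printed SDP is feasible for every $\delta$. Since $U_0=-2X_0$, it returns $K=[-2,\ 0]$, and (5) becomes

$$x(k+1)=2x(k).$$

This loop diverges with zero lumped input, so the printed theorem is false. For small $\delta$, the failure persists if only $E$ and $\Delta$ are corrected.

**Example 2 (the matrices $E$ and $\Delta$).** Take zero inputs and the states $1,\frac12,\frac14$. Then $H=X_1=X_0/2$, so $HG=[\frac12,\ 0]$ and $K=0$. These data arise from $A=[2,\ 0]$ with $W_0=-\frac32X_0$ and $\delta=\frac32$. With $E=\Phi D=0$ the SDP is feasible, but $W_0G_2=0$ and (5) is again $x(k+1)=2x(k)$.

Now repeat this disturbance in $n_w$ equal components and take $D=[1,\dots,1]/n_w$. The data and the unstable loop are unchanged. With $H$ and $E$ corrected but $\Delta=\delta\sqrt T\,I$, we have $FF^\top=2\delta^2/n_w$. The SDP is therefore feasible for large $n_w$.

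**Example 3 (the nonlinear remainder).** The scalar data of Example 2 also arise from $A=[\frac12,\ \delta]$ with $w(t)=-\delta x(t)^2$. For small $\delta$, both the printed and corrected SDPs are feasible. The loop (5) is $x(k+1)=x(k)/2+\delta x(k)^2$, which diverges from every $x(0)>1/(2\delta)$.

**Example 4 (the constant in (10)).** Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take $Z(x)=x$, $A=0$, $B=N^\top=e_1$ and $D=e_2$, so $\Phi D=e_2$. The inputs $0,1,0$ produce the noise-free states $e_2,0,e_1,0$. Choose

$$P=\tfrac14I,\quad Y=\tfrac14X_0^\top,\quad\gamma=\tfrac12,\quad\epsilon_1=\tfrac19,\quad\epsilon_2=1,\quad\delta=\tfrac1{20}.$$

Then $Z_0Y=P$, and $HY=0$ in both designs. Condition (7b) splits into the true inequalities $\frac14>\frac18+\frac1{16}$, $\frac12>\frac49$ and $\frac1{40}>\frac3{400}$. At $x=0$ and $v=1$, the left side of (10) equals $4$. This exceeds $\gamma=\frac12$, while $\gamma/\theta=5$.

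**Example 5 (the sliding band).** Take $x(k+1)=u(k)+w(k)$, $N=1$, and $K$, $\tilde A$, $d$ all zero. For any $S>0$, the sequence $s(k)=(-1)^kS$ is a trajectory under $w(k)=(-1)^{k+1}\bar f$, where $\bar f=(1+a(S))S$. As $S\to\infty$, the ratio $S/\bar f$ tends to $1/(1-\rho)$. If $q+2\rho>1$, this limit exceeds both $1/(2-q-\rho)$ and $1/(q+\rho)$. For large $S$, the trajectory therefore never enters the band stated by LZS.

## 5 Conclusion

After the corrections (9), the robust stability theorem of LZS follows from one evaluation of its LMI, with no added assumption on the plant or the disturbance. The theorem concerns the nominal loop (5) and its lumped input, and Theorem 3.1 assumes a bound on a state-dependent disturbance. Both restrictions are present in LZS. We do not claim global stabilization of (1) under the full controller (2).
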